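# A Short Analysis of Thompson Sampling for Continuous Risk-Averse Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Tan (2022) bounded the regret of $\rho$-MTS, a Thompson sampling algorithm for multinomial bandits, for risk functionals $\rho$ that are continuous and satisfy a dominance condition. We give a short, self-contained proof of the same bound that uses continuity alone. The main step shows that the expected posterior odds against a neighbourhood of the true distribution decay geometrically. It follows from one quadratic identity, and it replaces both the Dirichlet tail lower bound and the case analysis of the earlier proof. Since dominance is not needed, the bound now covers mean-variance and the regularised Sharpe and Sortino ratios on every finite alphabet.

## 1 Introduction

In a multi-armed bandit, a learner repeatedly pulls one of $K$ arms and observes a reward drawn from that arm's unknown distribution $\nu_k$. A risk-averse learner ranks the arms by a functional $\rho(\nu_k)$, such as the conditional value-at-risk (CVaR), in place of the mean. Thompson sampling draws one distribution from each arm's posterior and pulls the arm whose draw has the largest value of $\rho$.

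The hard part of its analysis is to show that the best arm recovers quickly from unlucky early rewards. Existing proofs for multinomial rewards estimate the posterior probability of a good draw sharply for each possible sample, and then average over samples. We take the average inside the integral that defines the posterior. There it factorises over the observations and can be computed exactly.

### 1.1 Related Work

Thompson (1933) introduced posterior sampling. Lai and Robbins (1985) and Burnetas and Katehakis (1996) established the asymptotic regret lower bounds. Kaufmann, Korda, and Munos (2012) and Agrawal and Goyal (2013) showed that Thompson sampling attains them for Bernoulli arms. The latter reduced the problem to the expected posterior odds of the best arm, which they bounded through estimates of partial binomial sums. We reuse their reduction; see also Lattimore and Szepesvári (2020, Theorem 36.2).

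Riou and Honda (2020) handled multinomial arms under the mean by proving upper and lower Dirichlet tail bounds. Baudry et al. (2021) carried this method over to CVaR. Chang and Tan (2022, Theorem 2) extended it to continuous and *dominant* functionals, and theirs is the theorem we reprove. Dominance asks that a superlevel set of $\rho$ contain a corner of the simplex cut out by coordinatewise inequalities, so that the earlier tail lower bound applies.

Baudry, Suzuki, and Honda (2023) gave a simpler analysis for the mean, which concerns a modified algorithm and still takes two-sided tail bounds as input. Chang (2026) states continuity-only guarantees for a different algorithm, $\rho$-NPTS, on arms with bounded densities. That setting excludes multinomial arms, and the paper still lists dominance as a requirement for $\rho$-MTS.

We also borrow from outside the bandit literature. Lemma 1 is the shrunken-simplex argument that Blum and Kalai (1999) used for universal portfolios. Bounding a posterior's denominator by local prior mass and its numerator by exchanging integrals is standard in Bayesian consistency theory, following Schwartz (1965). The step we have not seen elsewhere is the use, in Lemma 3, of a comparison point that moves with the alternative to bound the expected odds directly.

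### 1.2 Contributions

- We bound the expected posterior odds against any neighbourhood of the truth by an explicit geometric sequence (Lemma 3). The statement and its proof involve neither $\rho$ nor the KL divergence.
- We derive the regret bound of Chang and Tan for every continuous $\rho$ (Theorem 1). The only results quoted without proof are Hoeffding's inequality and basic properties of the KL divergence. Table 1 compares the two arguments.

| Step | Chang and Tan (2022) | This paper |
|---|---|---|
| Lower bound on posterior mass | Dominance, and a Dirichlet estimate from Baudry et al. (2021) | Volume of a scaled simplex (Lemma 1) |
| Upper bound on posterior mass | A Dirichlet estimate from Riou and Honda (2020), and four semicontinuity lemmas | Lemma 1 and one convergent subsequence (Lemma 2) |
| Expected odds of the best arm | Three cases, using the DKW inequality, strict monotonicity of $\mathcal K_{\inf}^\rho$, and a sum over empirical distributions | Lemma 1 and one identity (Lemma 3) |

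*Table 1: Ingredients of the two proofs.*

### 1.3 Preliminaries

Write $[K]=\{1,\dots,K\}$. Fix $M\ge1$ and an alphabet $\mathcal S=\{s_0,\dots,s_M\}\subset[0,1]$, and identify the reward $s_i$ with the letter $i$. Let $\Delta^M$ be the simplex of probability vectors $q=(q(0),\dots,q(M))$, with distance $d_\infty(p,q)=\max_i|p(i)-q(i)|\le 1$. Throughout, $\mathrm dq$ denotes the uniform *probability* measure on $\Delta^M$.

The Kullback–Leibler divergence is
$$\mathrm{KL}(p,q)=\sum_{i:\,p(i)>0}p(i)\log\frac{p(i)}{q(i)}\in[0,\infty].$$
It is jointly lower semicontinuous and vanishes only when $p=q$.

A word $x\in\{0,\dots,M\}^m$ of length $m\ge1$ has an empirical distribution $\widehat p_x\in\Delta^M$. Its *likelihood* and *posterior* are
$$\ell_x(q)=\prod_{j=1}^m q(x_j),\qquad \Pi_x(U)=\frac{\int_U\ell_x(q)\,\mathrm dq}{\int_{\Delta^M}\ell_x(q)\,\mathrm dq}.$$
Thus $\Pi_x$ is the Dirichlet distribution with parameters $1+m\widehat p_x(i)$. Grouping equal letters gives $\ell_x(\widehat p_x)>0$ and
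$$\ell_x(q)=\ell_x(\widehat p_x)\,e^{-m\,\mathrm{KL}(\widehat p_x,q)}.\tag{1}$$

If $X$ consists of $m$ independent letters with law $p$, then Hoeffding's (1963) inequality, applied to each coordinate, gives
$$\mathbb P\big(d_\infty(\widehat p_X,p)>\varepsilon\big)\le 2(M+1)e^{-2m\varepsilon^2}\qquad(\varepsilon>0).\tag{2}$$

### 1.4 Paper Outline

Sections 2 and 3 state three lemmas about a single arm. Sections 4 and 5 describe the problem and the algorithm, and Section 6 derives the regret bound. The supplementary material proves every lemma in full.

## 2 Continuous Risk Functionals

A *risk functional* $\rho$ assigns a real number to each reward distribution. Let $\mathcal P_{\mathcal S}$ be the set of distributions $\mathfrak D_{\mathcal S}(q)=\sum_i q(i)\delta_{s_i}$ with $q\in\Delta^M$. Let $D_\infty$ be the supremum distance between distribution functions, and put $\sigma=\rho\circ\mathfrak D_{\mathcal S}$.

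We call $\rho$ *continuous* if its restriction to $(\mathcal P_{\mathcal S},D_\infty)$ is continuous. Since $D_\infty(\mathfrak D_{\mathcal S}(p),\mathfrak D_{\mathcal S}(q))\le M d_\infty(p,q)$, the function $\sigma$ is then continuous on $\Delta^M$. We use nothing else about $\rho$. For $\mu=\mathfrak D_{\mathcal S}(p)$ and $r\in\mathbb R$, define
$$\mathcal K^\rho_{\inf}(\mu,r)=\inf\{\mathrm{KL}(p,q): q\in\Delta^M,\ \sigma(q)\ge r\}.$$

### Likelihood Lower Bound

Both of our posterior estimates control their denominators with the following observation.

**Lemma 1.** *Let $w\in\Delta^M$ and $\theta\in(0,1)$. Let $U\subseteq\Delta^M$ be a Borel set containing every $q\in\Delta^M$ with $d_\infty(q,w)\le\theta$. Then every word $x$ of length $m$ satisfies*
$$\int_U\ell_x(q)\,\mathrm dq\ \ge\ \theta^M(1-\theta)^m\,\ell_x(w).$$

### Tail Upper Bound

Taking $w=\widehat p_x$ shows that a well-sampled arm rarely produces a high draw.

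**Lemma 2.** *Let $\rho$ be continuous, $p\in\Delta^M$, $r\in\mathbb R$, and $0<\kappa<\mathcal K^\rho_{\inf}(\mathfrak D_{\mathcal S}(p),r)$. There is an $\varepsilon\in(0,1)$ such that*
$$\Pi_x(\{\sigma\ge r-\varepsilon\})\le\varepsilon^{-M}e^{-m\kappa}$$
*for every $m\ge1$ and every word $x$ of length $m$ with $d_\infty(\widehat p_x,p)\le\varepsilon$.*

Bounds of this kind are well known; compare Ganesh and O'Connell (1999) and Riou and Honda (2020, Lemma 13).

## 3 Posterior Odds

The next lemma is the main step.

**Lemma 3.** *Let $p\in\Delta^M$, $\delta\in(0,1]$, and $\theta=\delta^3/8$. Let $U\subseteq\Delta^M$ be a Borel set containing every $q\in\Delta^M$ with $d_\infty(q,p)\le\delta$. If $X$ consists of $m$ independent letters with law $p$, then $\Pi_X(U)>0$ almost surely and*
$$\mathbb E\left[\frac{\Pi_X(U^c)}{\Pi_X(U)}\right]\le\theta^{-M}(1-\theta)^m.$$

The idea is to compare each $q\notin U$ with its own point $w$ inside $U$. The obvious choice $w=p$ gives only $\mathbb E[\ell_X(q)/\ell_X(w)]\le1$, which is not summable in $m$. Moving $w$ slightly from $p$ towards $q$ keeps it well inside $U$ and makes this expectation decay geometrically. The point $p$ may lie on the boundary of the simplex.

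## 4 Problem Formulation

An instance consists of $K$ arms $\nu_k=\mathfrak D_{\mathcal S}(p_k)$. Put $r_k^\rho=\rho(\nu_k)$ and label the arms so that $r_1^\rho=\max_k r_k^\rho$. The best arm need not be unique. Let $\Delta_k^\rho=r_1^\rho-r_k^\rho$, let $A_t$ be the arm pulled in round $t$, and let $T_k(n)=\sum_{t\le n}\mathbb I(A_t=k)$. The regret of a policy $\pi$ is
$$\mathcal R^\rho_\nu(\pi,n)=\sum_{k=1}^K\Delta^\rho_k\,\mathbb E[T_k(n)].$$

As usual, we generate in advance an infinite i.i.d. sequence of letters with law $p_k$ for each arm $k$, independently across arms. The $m$-th pull of an arm reveals its $m$-th letter. We write $\widehat p_{k,m}$ and $\Pi_{k,m}$ for the empirical distribution and the posterior of the first $m$ letters of arm $k$. The history observed before round $t$ is denoted by $\mathcal F_{t-1}$.

## 5 The $\rho$-MTS Algorithm

The algorithm of Chang and Tan (2022) pulls arm $t$ in each round $t\le K$. In each round $t>K$ it proceeds as follows.

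1. Draw $L_k^t\sim\Pi_{k,T_k(t-1)}$ for every $k\in[K]$, independently given $\mathcal F_{t-1}$.
2. Pull an arm $A_t$ that maximises $\sigma(L_k^t)$, breaking ties by any rule.

The counter $T_k(t-1)$ takes a different positive value in each round $t>K$ in which arm $k$ is pulled. Hence, for any nonnegative random variables $Z_1,Z_2,\dots$,
$$\sum_{t=K+1}^n\mathbb I(A_t=k)\,Z_{T_k(t-1)}\le\sum_{m\ge1}Z_m.\tag{3}$$

## 6 Regret Analysis of $\rho$-MTS

**Theorem 1.** *Let $\mathcal S$ be a finite alphabet, let $\nu_1,\dots,\nu_K\in\mathcal P_{\mathcal S}$, and let $\rho$ be continuous on $(\mathcal P_{\mathcal S},D_\infty)$. Then, with the convention $1/\infty=0$,*
$$\mathcal R^\rho_\nu(\rho\text{-MTS},n)\le\sum_{k:\,\Delta_k^\rho>0}\frac{\Delta_k^\rho\log n}{\mathcal K^\rho_{\inf}(\nu_k,r_1^\rho)}+o(\log n).$$

**Remark 1.** Theorem 2 of Chang and Tan (2022) is the special case in which $\rho$ is continuous on all reward distributions and is dominant with $|\mathcal I|=M$, in their notation. If the infimum defining $\mathcal K_{\inf}^\rho$ is taken over a class larger than $\mathcal P_{\mathcal S}$, it can only decrease, so that version of the bound follows too. Chang and Tan obtain mean-variance only for $M=1$ and do not cover the Sharpe and Sortino ratios of their Table 2. With a positive regularising constant in the denominators, all three are continuous, so Theorem 1 applies to them for every $M$.

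**Remark 2.** The change-of-measure argument in Chang and Tan (2022, Theorem 1) shows that every consistent policy has $\liminf_n\mathbb E[T_k(n)]/\log n\ge1/\mathrm{KL}(p_k,q)$ whenever $k$ is suboptimal and $\sigma(q)>r_1^\rho$. The map $\mathrm{KL}(p_k,\cdot)$ is continuous into $[0,\infty]$. This lower bound therefore matches Theorem 1 whenever $\{\sigma\ge r_1^\rho\}$ is the closure of $\{\sigma>r_1^\rho\}$. Our proof uses neither the lower bound nor this condition.

*Proof of Theorem 1.* Fix an arm $k$ with $\Delta_k^\rho>0$. The set $\{\sigma\ge r_1^\rho\}$ is compact, contains $p_1$, and excludes $p_k$. The lower semicontinuous function $\mathrm{KL}(p_k,\cdot)$ attains its infimum there, so $\mathcal K^\rho_{\inf}(\nu_k,r_1^\rho)>0$.

Fix $0<\kappa<\mathcal K^\rho_{\inf}(\nu_k,r_1^\rho)$. Take $\varepsilon$ from Lemma 2 with $p=p_k$ and $r=r_1^\rho$, and set
$$U=\{q\in\Delta^M:\sigma(q)\ge r_1^\rho-\varepsilon\}.$$
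Since $\sigma$ is continuous and $\sigma(p_1)=r_1^\rho$, there is a $\delta\in(0,1]$ such that $U$ contains every $q\in\Delta^M$ with $d_\infty(q,p_1)\le\delta$. Neither $\varepsilon$ nor $\delta$ depends on $n$. Splitting the pulls of arm $k$ according to its draw gives
$$\mathbb E[T_k(n)]\le1+\underbrace{\sum_{t=K+1}^n\mathbb P(A_t=k,\ L_k^t\in U)}_{A}+\underbrace{\sum_{t=K+1}^n\mathbb P(A_t=k,\ L_k^t\notin U)}_{B}.$$
By Lemmas 4 and 5 below, $\limsup_n\mathbb E[T_k(n)]/\log n\le1/\kappa$. Let $\kappa\uparrow\mathcal K^\rho_{\inf}(\nu_k,r_1^\rho)$, multiply by $\Delta_k^\rho$, and sum over the suboptimal arms. ∎

**Lemma 4.** *For every $n\ge 1$, $\ A\le\dfrac{\log n}{\kappa}+\dfrac{M+1}{\varepsilon^2}+\varepsilon^{-M}$.*

**Lemma 5.** *For every $n\ge 1$, $\ B\le(2/\delta)^{3(M+1)}$.*

Lemma 4 comes from applying Lemma 2 to arm $k$, and Lemma 5 from applying Lemma 3 to arm $1$.

## 7 Conclusion

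The regret bound for $\rho$-MTS needs only the continuity of $\rho$. Its hardest step, the recovery of the best arm, reduces to the expectation of a single likelihood ratio. We have not tried to optimise the additive constants. They grow exponentially with $M$, so the argument does not by itself cover $\rho$-NPTS, whose alphabet grows with the data.

# Supplementary Material

## A Proofs of the Posterior Bounds

*Proof of Lemma 1.* The set $(1-\theta)w+\theta\Delta^M$ is a copy of the $M$-dimensional simplex scaled by $\theta$, so it has measure $\theta^M$. Each of its points $q$ lies in $\Delta^M$ within distance $\theta$ of $w$, and hence in $U$. Each also satisfies $q(i)\ge(1-\theta)w(i)$ for all $i$, so $\ell_x(q)\ge(1-\theta)^m\ell_x(w)$. ∎

*Proof of Lemma 2.* There is an $\varepsilon\in(0,1)$ such that, for all $w,q\in\Delta^M$,
$$d_\infty(w,p)\le\varepsilon\ \text{ and }\ \sigma(q)\ge r-\varepsilon\quad\Longrightarrow\quad\mathrm{KL}(w,q)\ge\kappa-\log(1-\varepsilon).\tag{4}$$
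Otherwise, take a counterexample $(w_j,q_j)$ for each $\varepsilon=1/j$ with $j\ge2$. A subsequence converges to some $(p,q)$. Continuity gives $\sigma(q)\ge r$ and lower semicontinuity gives $\mathrm{KL}(p,q)\le\kappa$, contradicting the choice of $\kappa$.

Now suppose $d_\infty(\widehat p_x,p)\le\varepsilon$. By (1) and (4), the numerator of $\Pi_x(\{\sigma\ge r-\varepsilon\})$ is at most $e^{-m\kappa}(1-\varepsilon)^m\ell_x(\widehat p_x)$. By Lemma 1, its denominator is at least $\varepsilon^M(1-\varepsilon)^m\ell_x(\widehat p_x)$. Dividing gives the claim. ∎

*Proof of Lemma 3.* Almost surely $\ell_X(p)>0$, so Lemma 1 with $w=p$ gives $\Pi_X(U)>0$.

Fix $q\notin U$, and put $\lambda=\delta/2$ and $w=(1-\lambda)p+\lambda q$. Since $p-w=\lambda(p-q)$ and $q-w=-(1-\lambda)(p-q)$, expanding $(p(i)-w(i))(q(i)-w(i))$ gives
$$p(i)q(i)=w(i)\big(p(i)+q(i)-w(i)\big)-\lambda(1-\lambda)\big(p(i)-q(i)\big)^2.$$
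Divide by $w(i)$ and sum over the letters with $w(i)>0$. All other letters have $p(i)=q(i)=0$, so
$$\sum_i\frac{p(i)q(i)}{w(i)}=1-\lambda(1-\lambda)\sum_i\frac{(p(i)-q(i))^2}{w(i)}\le1-\frac{\delta^3}{4}=1-2\theta\le(1-\theta)^2.\tag{5}$$
The first inequality uses $\lambda(1-\lambda)\ge\delta/4$, $w(i)\le1$, and $d_\infty(p,q)>\delta$.

Lemma 1 applies to $w$ and $U$, because $d_\infty(w,p)+\theta\le\lambda+\theta\le\delta$. Also $\ell_X(w)\ge(1-\lambda)^m\ell_X(p)>0$ almost surely. Using Lemma 1, then the independence of the letters, and then (5), we obtain
$$\mathbb E\left[\frac{\ell_X(q)}{\int_U\ell_X(u)\,\mathrm du}\right]\le\frac{\mathbb E[\ell_X(q)/\ell_X(w)]}{\theta^M(1-\theta)^m}=\frac{\big(\sum_i p(i)q(i)/w(i)\big)^m}{\theta^M(1-\theta)^m}\le\theta^{-M}(1-\theta)^m.$$
Integrate over $q\in U^c$, a set of measure at most $1$. By Tonelli's theorem, the left side becomes $\mathbb E[\Pi_X(U^c)/\Pi_X(U)]$. ∎

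## B Proof of the Upper Bound for $\rho$-MTS

*Proof of Lemma 4.* Call an integer $m\ge1$ *bad* if $m<(\log n)/\kappa$ or $d_\infty(\widehat p_{k,m},p_k)>\varepsilon$. Apply (3) with $Z_m=\mathbb I(m\text{ is bad})$, and then (2). The rounds in which $T_k(t-1)$ is bad contribute to $A$ at most
$$\sum_{m\ge1}\mathbb P(m\text{ is bad})\le\frac{\log n}{\kappa}+\sum_{m\ge1}2(M+1)e^{-2m\varepsilon^2}\le\frac{\log n}{\kappa}+\frac{M+1}{\varepsilon^2}.$$
The event that $T_k(t-1)$ is not bad belongs to $\mathcal F_{t-1}$. On this event, Lemma 2 gives $\mathbb P(L_k^t\in U\mid\mathcal F_{t-1})\le\varepsilon^{-M}/n$. The remaining rounds therefore contribute at most $\varepsilon^{-M}$. ∎

*Proof of Lemma 5.* We use the comparison of Agrawal and Goyal (2013). Put $Z_m=\Pi_{1,m}(U^c)/\Pi_{1,m}(U)$. For $t>K$, let $\mathcal E_t$ be the event that $L_j^t\notin U$ for all $j\ne1$. Since $U$ is a superlevel set of $\sigma$ and the algorithm pulls an arm with the highest score,
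$$\{A_t=k,\ L_k^t\notin U\}\subseteq\mathcal E_t\cap\{L_1^t\notin U\}\qquad\text{and}\qquad\mathcal E_t\cap\{L_1^t\in U\}\subseteq\{A_t=1\}.$$
Given $\mathcal F_{t-1}$, the draw $L_1^t$ has law $\Pi_{1,T_1(t-1)}$ and is independent of $\mathcal E_t$. Therefore
$$\begin{aligned}
\mathbb P(A_t=k,\ L_k^t\notin U\mid\mathcal F_{t-1})
&\le\mathbb P(\mathcal E_t,\ L_1^t\notin U\mid\mathcal F_{t-1})\\
&=Z_{T_1(t-1)}\,\mathbb P(\mathcal E_t,\ L_1^t\in U\mid\mathcal F_{t-1})\\
&\le Z_{T_1(t-1)}\,\mathbb P(A_t=1\mid\mathcal F_{t-1}).
\end{aligned}$$
The variable $Z_{T_1(t-1)}$ is $\mathcal F_{t-1}$-measurable. Take expectations, sum over $t$, and apply (3) to arm $1$. Lemma 3, with $p=p_1$ and $\theta=\delta^3/8$, then gives
$$B\le\mathbb E\left[\sum_{t=K+1}^n\mathbb I(A_t=1)\,Z_{T_1(t-1)}\right]\le\sum_{m\ge1}\mathbb E[Z_m]\le\theta^{-M}\sum_{m\ge1}(1-\theta)^m\le\theta^{-(M+1)}=(2/\delta)^{3(M+1)}.\qquad∎$$
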